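\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Non-Path-Converging Trajectories for Stable Limit Cycles in $\R^n$, $n\ge 3$: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A guiding vector field steers a system along a closed path by making the path a stable limit cycle. Yao, Lin, Anderson and Cao proved that if an asymptotically stable limit cycle in $\R^n$, $n\ge3$, lies in the interior of a closed ball, then some trajectory from the boundary of the ball fails to converge to it. Their proof uses a tubular neighborhood, a covering space and homology. We give a short proof that needs none of these. If the whole boundary converged, Brouwer's theorem would give a point of the ball, off the path, that is fixed by a time-$T$ map of the flow. Some ray from this point misses the path, and the moving boundary must keep meeting that ray, which is a contradiction. The proof applies to every Lyapunov stable periodic orbit of a locally Lipschitz vector field on $\R^n$, $n\ge3$. The same ray argument proves a conjecture of those authors on domains with holes, provided that the holes form a closed set disjoint from the boundary of the ball.
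\end{abstract}

\section{Introduction}

In vector-field guided path following, a vehicle is directed along the integral curves of a field designed so that they approach a prescribed path and then travel along it \cite{goncalves,kapitanyuk}. A closed path thereby becomes a limit cycle, and the designer would like to know which initial conditions lead to it.

Topology limits the answer. The study of this limitation goes back at least to Wilson \cite{wilson}. A compact asymptotically stable submanifold is a strong deformation retract of its domain of attraction \cite{moulay}; see \cite{jongeneel} for more general attractors. For a limit cycle in $\R^n$, this domain is even homeomorphic to $\R^{n-1}\times\mathbb{S}^1$ \cite{yaodoa}. In particular, convergence cannot be global. Recently, Anikushin used \v{C}ech cohomology to show that every compact contractible set containing a stable periodic orbit has a point that is not attracted to the orbit \cite[Theorem 3.5]{anikushin}.

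The last result places a non-converging point somewhere in each ball around the path. The main theorem of Yao, Lin, Anderson and Cao \cite[Theorem 4]{yao} says more about balls: for $n\ge3$, there is such a point on the \emph{boundary}. Failure of convergence therefore occurs arbitrarily far from the path. Their proof, the only one we know of in the literature, lets the boundary sphere flow into a tubular neighborhood of the path and trivializes the normal bundle. It then uses simple connectivity to lift the sphere to a covering space of the tube with the path removed, and compares two computations in $(n-1)$-dimensional homology. This raises a question: \emph{how much of this machinery does the theorem need?}

\subsection{Contributions}
Our main contribution is a proof of \cite[Theorem 4]{yao}, at full strength, from one fixed point and one ray (Theorem \ref{thm_main}). Beyond compactness and basic facts about differential equations, it uses only Brouwer's fixed-point theorem and a one-line volume estimate. No result of \cite{yao} is invoked, and no Lyapunov function or description of the domain of attraction is needed.

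Secondly, the ray argument shows that for $n\ge3$ a compact set lies in the domain of attraction whenever its boundary does (Theorem \ref{thm_fill}). This proves \cite[Conjecture 1]{yao} for a closed set of holes that misses the sphere (Corollary \ref{cor_holes}). It also gives a second proof of the main theorem, in which the planar winding number replaces Brouwer's theorem (Corollary \ref{cor_general}).

Our starting point, to suppose that the whole sphere converges and to follow it along the flow, is taken from \cite{yao}. So is the informal picture of a sphere that cannot be pulled across an obstacle. Applying Brouwer's theorem to a time-$T$ map and choosing a ray in general position are both classical devices. What we add is the observation that the fixed point can serve as the obstacle, and that a single ray detects it.

\subsection{Paper structure}
Section \ref{sec_setting} fixes the setting, and Section \ref{sec_main} contains the whole proof. Section \ref{sec_holes} treats holes and more general enclosing sets. Section \ref{sec_examples} gives examples, and Section \ref{sec_conclusion} concludes.

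\subsection{Preliminaries}
We write $\interior\set{K}$ and $\partial\set{K}$ for the interior and boundary of a set $\set{K}$ in $\R^n$. A \emph{ray from $z$} is a closed half-line $\{z+\lambda v:\lambda\ge0\}$ with $v\ne0$. \emph{Brouwer's theorem} states that every continuous map of a closed ball in $\R^n$ into itself has a fixed point; a short proof by calculus is given in \cite{milnor}.

\section{The system and standing assumptions}\label{sec_setting}
We study the equation
\begin{equation}\label{eq_system}
\dot\xi=\chi(\xi),\qquad \xi\in\set{D},
\end{equation}
on an open set $\set{D}\subseteq\R^n$. In the main theorem, $\set{D}=\R^n$. Two assumptions are in force throughout.

\begin{assump}\label{as_field}
The vector field $\chi:\set{D}\to\R^n$ is locally Lipschitz.
\end{assump}

We use the following standard consequences \cite[Chapters 2 and 6]{teschl}. The maximal solution $\Psi^t(x)$ with initial value $x$ is unique and continuous in $(t,x)$. For each $t$, the map $\Psi^t$ is a homeomorphism between open subsets of $\R^n$, with inverse $\Psi^{-t}$. A forward trajectory that stays in a compact subset of $\set{D}$ exists for all $t\ge0$.

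\begin{assump}\label{as_path}
The desired path is $\set{P}=\gamma(\R)$, where $\gamma$ is a non-constant periodic solution of \eqref{eq_system}, of least period $\tau>0$. It is Lyapunov stable: for each open $\set{U}\supseteq\set{P}$ there is an open $\set{V}\supseteq\set{P}$ whose trajectories remain in $\set{U}$ for all $t\ge0$.
\end{assump}

The \emph{domain of attraction} $\set{A}$ consists of the points $x\in\set{D}$ for which $\Psi^t(x)$ exists for all $t\ge0$ and $\dist(\Psi^t(x),\set{P})\to0$ as $t\to\infty$. As in \cite{yao}, a trajectory starting in $\set{D}\setminus\set{A}$ is called \emph{non-path-converging}.

\begin{remark}
The guiding vector fields of \cite{yao} are of class $C^1$, and the path in \cite[Theorem 4]{yao} is an asymptotically stable limit cycle. Both assumptions therefore hold there. We do not assume that $\set{P}$ attracts a neighborhood, or that all solutions exist for all time.
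\end{remark}

\section{Non-path-converging trajectories}\label{sec_main}
We begin with three elementary lemmas. The first is the familiar fact that stability makes convergence uniform on compact sets, which is also used in \cite{yao}.

\begin{lemma}[Uniform convergence]\label{lem_uniform}
If $\set{S}\subseteq\set{A}$ is compact and $\set{U}\supseteq\set{P}$ is open, then $\Psi^t(\set{S})\subseteq\set{U}$ for all sufficiently large $t$.
\end{lemma}
\begin{proof}
Take $\set{V}$ as in Assumption \ref{as_path}. The open sets $\{x:\Psi^s(x)\in\set{V}\}$, $s\ge0$, cover $\set{S}$. Choose a finite subcover, and let $t$ exceed its largest index $s$.
\end{proof}

\begin{lemma}[Rays meet the moving boundary]\label{lem_meet}
If $\Psi^t$ is defined on a compact set $\set{K}$, then every ray from a point of $\Psi^t(\set{K})$ meets $\Psi^t(\partial\set{K})$.
\end{lemma}
\begin{proof}
The ray has a last point in the compact set $\Psi^t(\set{K})$. This point cannot belong to the open subset $\Psi^t(\interior\set{K})$, so it belongs to $\Psi^t(\partial\set{K})$.
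\end{proof}

\begin{lemma}[Some ray misses the path]\label{lem_miss}
If $n\ge3$ and $z\in\R^n\setminus\set{P}$, then some ray from $z$ is disjoint from $\set{P}$.
\end{lemma}
\begin{proof}
The union of the lines joining $z$ to points of $\set{P}$ is the image of the $C^1$ map $(s,t)\mapsto z+s(\gamma(t)-z)$ on $\R^2$. Since $n\ge3$, it has measure zero.\footnote{The map is Lipschitz on each unit square. Dividing the square into $N^2$ equal squares covers its image by balls of total volume $O(N^{2-n})$.} Take the ray from $z$ through any point outside this union.
\end{proof}

\begin{theorem}[{Main theorem; cf. \cite[Theorem 4]{yao}}]\label{thm_main}
Let $\set{D}=\R^n$ with $n\ge3$, and let Assumptions \ref{as_field} and \ref{as_path} hold. If $\set{B}$ is a closed ball with $\set{P}\subseteq\interior\set{B}$, then a non-path-converging trajectory starts on $\partial\set{B}$.
\end{theorem}
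\begin{proof}
Suppose that $\partial\set{B}\subseteq\set{A}$. A trajectory from $\set{B}$ either stays in $\set{B}$ or reaches $\partial\set{B}$. In both cases it exists for all $t\ge0$.

\textbf{Step 1 (a fixed point off the path):} By Lemma \ref{lem_uniform}, we can choose $T>0$, not an integer multiple of $\tau$, with $\Psi^T(\partial\set{B})\subseteq\set{B}$. The outward radial ray from a point outside $\set{B}$ misses $\set{B}$, so by Lemma \ref{lem_meet} no such point lies in $\Psi^T(\set{B})$. Thus $\Psi^T(\set{B})\subseteq\set{B}$, and Brouwer's theorem gives $z\in\set{B}$ with $\Psi^T(z)=z$. Since $\Psi^T(\gamma(t))=\gamma(t+T)\ne\gamma(t)$ for every $t$, we have $z\notin\set{P}$.

\textbf{Step 2 (a ray that the sphere cannot leave):} By Lemma \ref{lem_miss}, there is a ray $\set{L}$ from $z$ that misses $\set{P}$. For every integer $k\ge1$ we have $z\in\Psi^{kT}(\set{B})$, so Lemma \ref{lem_meet} gives
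\[
\Psi^{kT}(\partial\set{B})\cap\set{L}\ne\emptyset .
\]
This contradicts Lemma \ref{lem_uniform} with $\set{U}=\R^n\setminus\set{L}$.
\end{proof}

\begin{remark}[Role of the hypotheses]
Stability is used only in Lemma \ref{lem_uniform}, and the dimension only in Lemma \ref{lem_miss}. The motion along $\set{P}$ keeps the fixed point off the path, and this is why the topology of a neighborhood of $\set{P}$ never enters.
\end{remark}

\section{Holes and general enclosing sets}\label{sec_holes}
Step 2 needs a point that the flow holds in place. Any non-converging point, and any point outside $\set{D}$, can be made into one by switching the vector field off there.

\begin{theorem}[Filling in a boundary]\label{thm_fill}
Let $\set{D}\subseteq\R^n$ be open with $n\ge3$, and let Assumptions \ref{as_field} and \ref{as_path} hold. If $\set{K}\subseteq\R^n$ is compact and $\partial\set{K}\subseteq\set{A}$, then $\set{K}\subseteq\set{A}$.
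\end{theorem}
\begin{proof}
Suppose that $z\in\set{K}\setminus\set{A}$, so that $\set{P}\subseteq\set{A}\subseteq\set{D}\setminus\{z\}$. Choose a compact neighborhood $\set{N}\subseteq\set{D}\setminus\{z\}$ of $\set{P}$. By Lemma \ref{lem_uniform}, there is $t_0\ge0$ such that all forward trajectories from $\partial\set{K}$ lie in the compact set
\[
\set{Q}=\set{N}\cup\bigcup_{0\le t\le t_0}\Psi^t(\partial\set{K})\subseteq\set{D}\setminus\{z\}.
\]
Take a smooth function $\rho$ that equals $1$ on $\set{Q}$ and has compact support in $\set{D}\setminus\{z\}$. The field $\rho\chi$, extended by zero to $\R^n$, is bounded and locally Lipschitz, so its flow $\Phi^t$ is defined for all time. This flow fixes $z$, and by uniqueness it agrees with $\Psi^t$ on $\partial\set{K}$ for $t\ge0$.

Let $\set{L}$ be a ray from $z$ that misses $\set{P}$. Lemma \ref{lem_meet}, applied to $\Phi^t$, shows that $\set{L}$ meets $\Phi^t(\partial\set{K})=\Psi^t(\partial\set{K})$ for every $t\ge0$. This contradicts Lemma \ref{lem_uniform}.
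\end{proof}

\begin{coroll}[Holes]\label{cor_holes}
Let $n\ge3$ and $\set{D}=\R^n\setminus\set{H}$ with $\set{H}$ closed. If a closed ball $\set{B}$ satisfies $\set{H}\cap\interior\set{B}\ne\emptyset$ and $\set{H}\cap\partial\set{B}=\emptyset$, then a non-path-converging trajectory starts on $\partial\set{B}$. The ball need not contain $\set{P}$.
\end{coroll}
\begin{proof}
Otherwise $\partial\set{B}\subseteq\set{A}$, and Theorem \ref{thm_fill} gives $\set{B}\subseteq\set{A}\subseteq\R^n\setminus\set{H}$, although $\set{B}$ meets $\set{H}$.
\end{proof}

\begin{remark}
Corollary \ref{cor_holes} is \cite[Conjecture 1]{yao} with two conditions that are not stated there. Closedness of $\set{H}$ makes the domain of the equation open. The condition $\set{H}\cap\partial\set{B}=\emptyset$ ensures that a trajectory starts at each point of the sphere, and it cannot be dropped (Section \ref{sec_examples}). For obstructions caused by obstacles when the target is a point, see \cite{koditschek}.
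\end{remark}

\begin{coroll}[General enclosing sets]\label{cor_general}
Let $\set{D}=\R^n$ with $n\ge3$, and let $\set{K}\supseteq\set{P}$ be a compact set in which the loop $\gamma|_{[0,\tau]}$ can be contracted to a point. Then a non-path-converging trajectory starts on $\partial\set{K}$.
\end{coroll}
\begin{proof}
Otherwise $\set{K}\subseteq\set{A}$ by Theorem \ref{thm_fill}. By Tietze's theorem, the continuous function $\gamma(t)\mapsto e^{2\pi it/\tau}$ on the closed set $\set{P}$ extends to a continuous $f:\R^n\to\mathbb{C}$. By Lemma \ref{lem_uniform} with $\set{U}=\{f\ne0\}$, the function $f\circ\Psi^{k\tau}$ has no zero on $\set{K}$ for a large integer $k$. It therefore carries a contraction of $\gamma|_{[0,\tau]}$ in $\set{K}$ to a contraction of the loop $t\mapsto e^{2\pi it/\tau}$ in $\mathbb{C}\setminus\{0\}$. This is impossible, because that loop has winding number one.
\end{proof}

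\begin{remark}
The impossibility of $\set{K}\subseteq\set{A}$ in this proof is the known obstruction to global convergence; compare \cite{moulay} and \cite[Theorem 3.5]{anikushin}. Theorem \ref{thm_fill} transfers it to the boundary. Since this section uses only Lemmas \ref{lem_uniform}--\ref{lem_miss}, it reproves Theorem \ref{thm_main} without Brouwer's theorem. Corollary \ref{cor_general} also applies to every topological closed ball containing $\set{P}$. It thus covers the extension to smooth spheres that is noted in \cite{yao} on the basis of the generalized Schoenflies theorem.
\end{remark}

\section{Examples}\label{sec_examples}
In the first example, take $\phi_1=x_1^2+x_2^2-1$ and $\phi_2=x_3$ on $\R^3$, and the guiding vector field
\[
\chi=\nabla\phi_1\times\nabla\phi_2-\phi_1\nabla\phi_1-\phi_2\nabla\phi_2 .
\]
In cylindrical coordinates, \eqref{eq_system} reads
\[
\dot r=2r(1-r^2),\qquad \dot\theta=-2,\qquad \dot x_3=-x_3 .
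\]
The path is the unit circle in the plane $x_3=0$, and $\set{A}$ is the complement of the $x_3$-axis. Each sphere enclosing the path meets this axis twice, in agreement with Theorem \ref{thm_main}.

In the second example, restrict this system to the plane $x_3=0$. Every point other than the origin now converges to $\set{P}$, so Theorem \ref{thm_main} fails for $n=2$. Step 1 of the proof remains valid and produces the origin, but every ray from the origin meets $\set{P}$.

In the third example, return to $\R^3$ and let $\set{H}$ be the $x_3$-axis. The interior of each ball enclosing $\set{P}$ meets $\set{H}$, yet every trajectory in $\R^3\setminus\set{H}$ converges to $\set{P}$. Hence Corollary \ref{cor_holes} is false without the condition $\set{H}\cap\partial\set{B}=\emptyset$.

\section{Conclusions and future work}\label{sec_conclusion}
A sphere around a stable periodic orbit in $\R^n$, $n\ge3$, cannot converge to the orbit as a whole: it would keep enclosing a fixed point off the orbit, and would keep meeting a ray from that point. The same reasoning applies when the sphere lies in the domain of the vector field and encloses a hole. Our arguments use the linear structure of $\R^n$. It would be useful to know how far they extend to other non-compact configuration spaces, with curves leading to infinity in place of rays.

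\begin{thebibliography}{11}

\bibitem{goncalves}
V.~M. Gon\c{c}alves, L.~C.~A. Pimenta, C.~A. Maia, B.~C.~O. Dutra, and G.~A.~S. Pereira, ``Vector fields for robot navigation along time-varying curves in $n$-dimensions,'' \emph{IEEE Trans. Robot.}, vol.~26, no.~4, pp. 647--659, 2010.

\bibitem{kapitanyuk}
Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~4, pp. 1372--1385, 2018.

\bibitem{wilson}
F.~W. Wilson, Jr., ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol.~3, no.~3, pp. 323--329, 1967.

\bibitem{moulay}
E.~Moulay and S.~P. Bhat, ``Topological properties of asymptotically stable sets,'' \emph{Nonlinear Anal.}, vol.~73, no.~4, pp. 1093--1097, 2010.

\bibitem{jongeneel}
W.~Jongeneel, ``On topological properties of compact attractors on Hausdorff spaces,'' arXiv:2310.13816, 2023.

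\bibitem{yaodoa}
W.~Yao, B.~Lin, B.~D.~O. Anderson, and M.~Cao, ``The domain of attraction of the desired path in vector-field-guided path following,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~11, pp. 6812--6819, 2023.

\bibitem{anikushin}
M.~Anikushin, ``On the Bendixson criterion for attractors of dynamical systems in metric spaces,'' arXiv:2611.10918, 2026.

\bibitem{yao}
W.~Yao, B.~Lin, B.~D.~O. Anderson, and M.~Cao, ``Topological analysis of vector-field guided path following on manifolds,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp. 1353--1368, 2023. Statements are numbered as in arXiv:2202.03343.

\bibitem{milnor}
J.~Milnor, ``Analytic proofs of the `hairy ball theorem' and the Brouwer fixed point theorem,'' \emph{Amer. Math. Monthly}, vol.~85, no.~7, pp. 521--524, 1978.

\bibitem{teschl}
G.~Teschl, \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

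\bibitem{koditschek}
D.~E. Koditschek and E.~Rimon, ``Robot navigation functions on manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol.~11, pp. 412--442, 1990.

\end{thebibliography}
\end{document}
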